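# Star-Convexity Makes Planar Conditional Random Fields Exactly Solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional random field can serve as the last layer of a neural network if its marginals can be computed and differentiated. Baxter recently gave conditions under which belief propagation provides such a layer, and asked for corresponding conditions under a hard star-convexity prior. We determine the threshold and find it prohibitive: with one centre, the regularisation summed over the whole image must stay below about one. We then show that in the plane no approximation is needed. For every planar graph on $n$ pixels, every tree of rays, and arbitrary bias and pairwise terms, the exact marginals and their backward pass take $O(n^{3/2})$ operations and nearly linear memory. Fast matrix multiplication lowers the exponent to $\omega/2+o(1)$, and we prove that no exact differentiable layer has a smaller exponent. Polynomial time persists for a fixed number of nested regions and centres, while the volumetric problem is #P-hard.

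## I. Introduction

A binary conditional random field (CRF) gives a segmentation $u\in\{0,1\}^V$ of a pixel graph $G=(V,E)$ the probability

$$P[u|\psi]\propto\exp\Big(\sum_x\psi(x)u(x)-\sum_{e=(x,y)}\psi(e)\,|u(x)-u(y)|\Big).\tag{1}$$

In deep learning, a network supplies the bias terms $\psi(x)$ and the regularisation terms $\psi(e)$, and the loss depends on the marginals of (1). Inference must therefore succeed, with usable derivatives, for any biases the network produces. Baxter [1] gives local bounds on the regularisation that ensure this for parallel loopy belief propagation (pLBP) and mean-field iteration. For pLBP on the 4-connected lattice, $0\le\psi(e)<\ln2$ suffices.

A major reason to use a CRF is that it can enforce knowledge of shape. A standard example is *star-convexity*: if a pixel belongs to the object, so does the ray joining it to a centre. The rays may be straight [2] or follow the image [3]. For $\psi(e)\ge0$, graph cuts find the most probable star-convex segmentation, but they give no marginals. Networks have instead used star-convexity as a penalty [4], which does not enforce it. Baxter observes that local convergence proofs fail for this hard constraint, and leaves open a spectral condition that would replace them.

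Exact inference seems an unlikely alternative. Planar models without biases are solvable by Pfaffians [5], but with biases and signed interactions they are NP-hard [6]. Few models of large treewidth are known to be tractable for arbitrary biases [7]. The closest work we know concerns counting minimum cuts. Ball and Provan [8] and Bezáková and Friedlander [9] count planar $(s,t)$-cuts as paths in an acyclic dual graph. Their method adapts to star-convexity when every ray reaches the image border, so that the object is described by one contour. Bezáková and Langley [10] count contiguous cuts with one source and several sinks in $O(n^3)$ time. A general tree of rays allows objects with any number of holes.

### A. Contributions

1. We answer the question of [1] for the binary model. With $k$ centres, one $k\times k$ matrix determines the threshold for pLBP. Beyond it, no initialisation, schedule or damping gives a continuous layer (Theorem II.1).
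2. Our main result is an exact layer for every planar graph and every tree of rays, with no restriction on the sign or size of $\psi$ (Theorem II.2).
3. We show that computing this layer on an $N\times N$ image has the same exponent as multiplying two $N\times N$ matrices (Theorem II.5).
4. We extend exact inference to several regions and centres, and prove that it is #P-hard for volumes (Theorems III.1 and IV.1).

## II. Convergent and differentiable inference under star-convexity

Let $G$ be a simple connected graph with $n$ pixels. Let $F$ be a spanning forest of $G$ with $k$ trees, each rooted at a *centre*. A *ray* is a path in $F$ starting at a centre, and a *chord* is an edge outside $F$. A configuration is *feasible* if $u(y)\le u(x)$ whenever $x$ is the parent of $y$. We restrict (1) to feasible configurations.

Put $\lambda_x=e^{-\psi(x)}$ and $t_e=e^{-\psi(e)}$. Then $P[u|\psi]=W(u)/Z$, where

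$$W(u)=\prod_{u(x)=0}\lambda_x\prod_{\substack{e=(x,y)\\u(x)\ne u(y)}}t_e,\qquad Z=\sum_{u\text{ feasible}}W(u).$$

We write $m(x)=P[u(x)=1]$. Every strictly positive binary pairwise interaction has this form when $\psi(e)$ may take either sign.

### A. Parallel Loopy Belief Propagation

In this subsection $G$ need not be planar, and $\psi(e)\ge0$. In log-odds, pLBP simultaneously updates

$$R_{xy}\gets f_{xy}(H_{xy}),\qquad H_{xy}=\psi(x)+\sum_{z\in\mathcal N(x)\setminus\{y\}}R_{zx},$$

where, for $e=(x,y)$,

$$f_{xy}(H)=\begin{cases}\ln\dfrac{e^H+t_e}{t_ee^H+1}&\text{if $e$ is a chord,}\\[2mm] \ln(t_e+e^H)&\text{if $y$ is the parent of $x$,}\\ -\ln(t_e+e^{-H})&\text{if $x$ is the parent of $y$.}\end{cases}$$

The *belief* at $x$ is $h_x=\psi(x)+\sum_zR_{zx}$, and the estimated marginal is $\hat m_x=1/(1+e^{-h_x})$.

For $v\in\mathbb R^k$, let $v_x$ denote the coordinate belonging to the tree that contains $x$. Define a symmetric matrix $K$ by

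$$v^{\mathsf T}Kv=\|v\|^2+\sum_{\text{chords }e=(x,y)}\Big[\sinh^2\!\big(\tfrac{\psi(e)}2\big)(v_x-v_y)^2-\big(1-e^{-\psi(e)}\big)v_xv_y\Big].\tag{2}$$

**Theorem II.1.** *Fix the regularisation terms.*

1. *If $K$ is positive definite, then for all biases pLBP converges linearly from every initialisation to a unique fixed point. The fixed point is analytic in the parameters, and its derivative is a convergent Neumann series evaluated at that point.*
2. *If $K$ has a negative eigenvalue, then some biases have more than one fixed point. Moreover, no continuous function of the biases always returns the beliefs of a fixed point.*

*Proof:* Chords with $\psi(e)=0$ send zero messages and may be ignored. Put $\theta_e=\tanh(\psi(e)/2)$ on chords and $\theta_e=1$ on forest edges, so that $0<f'_{xy}\le\theta_{xy}$. Let $B$ be the matrix on directed edges whose non-zero entries are

$$B_{xy,zx}=\theta_{xy}\qquad(z\ne y).$$

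The Jacobian $J$ of an update satisfies $0\le J\le B$ entrywise. Writing $\rho$ for the spectral radius, Appendix A shows that

$$K\succ0\iff\rho(B)<1,\qquad\qquad\rho(B)\le1\implies K\succeq0.\tag{3}$$

If $\rho(B)<1$, the update is a contraction in a weighted maximum norm, as in Mooij and Kappen [11]. Also $\rho(J)<1$, so $(I-J)^{-1}=\sum_{j\ge0}J^j$. The implicit function theorem completes part 1.

For part 2, we parametrise fixed points by their beliefs. Let

$$\Omega=\{h\in\mathbb R^V:\ h_x>h_y\text{ whenever $x$ is the parent of $y$}\}.$$

Consider a single edge, with its own factor and constraint, and with biases $H_{xy},H_{yx}$. At a fixed point, its marginals are $\hat m_x,\hat m_y$. The mean map of a minimal finite exponential family is an analytic diffeomorphism onto the interior of the convex hull of its support [12, Ch. 3]. Hence the beliefs of any fixed point lie in $\Omega$.

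Conversely, each $h\in\Omega$ analytically determines the $H_{xy}$, the messages $R_{xy}=f_{xy}(H_{xy})$, and the biases

$$\pi(h)_x=h_x-\sum_zR_{zx}$$

for which these messages are a fixed point. Thus the fixed points for given biases correspond to their preimages under $\pi$.

Suppose $\pi$ is injective. We show that $K\succeq0$.

The update is increasing in both messages and biases. Its iterates are bounded: chord messages are bounded by $\psi(e)$, and forest messages are then bounded by induction on the size of the subtree they come from. If we increase the biases and start at the old fixed point, the iterates increase to the new one. The unique fixed point is therefore increasing in the biases.

Take $h\in\Omega$ with $I-J$ invertible. Differentiating the fixed point as all biases increase at unit speed gives a vector $z\ge0$ with $z=Jz+f'$. Since $f'>0$, this forces $\rho(J)<1$.

The function $\det(I-J)$ is analytic on the convex set $\Omega$. It tends to $1$ when all beliefs tend to $+\infty$, because the chord slopes vanish and the bounded matrix that remains is nilpotent. It is therefore non-zero on a dense set, and $\rho(J)\le1$ throughout $\Omega$.

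Now take $h_x=-\eta\cdot\operatorname{depth}(x)$ and let $\eta\downarrow0$. The chord slopes tend to $\theta_e$. For a parent $x$ and its child $y$,

$$f'_{yx}=\frac{\hat m_y}{\hat m_x}\to1,\qquad f'_{xy}=\frac{1-\hat m_x}{1-\hat m_y}\to1.$$

So $J\to B$, which gives $\rho(B)\le1$ and, by (3), $K\succeq0$. This proves the first claim of part 2.

Finally, suppose $\sigma:\mathbb R^V\to\Omega$ is continuous and $\pi\circ\sigma$ is the identity. Its image is open by invariance of domain. The image is also closed in $\Omega$, since it equals $\{h:\sigma(\pi(h))=h\}$. As $\Omega$ is connected, $\sigma$ is onto. Then $\pi$ is injective, contradicting the first claim. ∎

The matrix $K$ is a Bethe Hessian, in the sense of [13], of the graph obtained by contracting each tree. With one centre, $K\succ0$ reads

$$\sum_{\text{chords }e}\big(1-e^{-\psi(e)}\big)<1.$$

A $256\times256$ image has $255^2$ chords, so uniform regularisation must stay below about $1.5\times10^{-5}$. Without the prior the bound is $\ln2$. With $k$ centres, taking $v=\mathbf1$ shows that the same sum must be at most $k$.

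### B. Exact Inference in the Plane

Fix $\gamma\in(2,3]$ such that two $b\times b$ matrices can be multiplied in $O(b^\gamma)$ operations. Ordinary multiplication gives $\gamma=3$. The infimum of the possible values is the matrix multiplication exponent $\omega$.

**Theorem II.2.** *Let $G$ be planar, let $F$ be any rooted spanning tree, and let all parameters $\psi$ be arbitrary real numbers. The following can be computed exactly with $O(n^{\gamma/2})$ arithmetic operations on the $\lambda_x$ and $t_e$, storing $O(n\log^3n)$ numbers:*

- *the partition function $Z$;*
- *every pixel marginal and the joint marginal of every edge;*
- *the gradient of a loss with respect to $\psi$, given its gradient with respect to these marginals.*

*The sequence of operations depends only on $G$ and $F$ and can be constructed in polynomial time.*

We express $Z$ as a sum over paths in a planar network of linear size. Some weights of this network are themselves path sums, and the algorithm determines them from the inside out.

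#### 1) The path network

Draw $G$ in the plane and walk once around the tree, starting and ending at the centre. This is Mullin's encoding of a planar map with a spanning tree [14]. The walk runs along each tree edge twice and passes each chord twice, once at each end. Number these *steps* $1,\dots,L$, where $L=2|E|\le6n$. Let $\alpha_e<\beta_e$ be the two steps of edge $e$. We use two facts.

**(a)** Let $e$ be the tree edge above a subtree $F_e$. The steps strictly between $\alpha_e$ and $\beta_e$ are exactly those made within $F_e$, including the chord steps at its pixels. Thus the intervals $[\alpha_e,\beta_e]$ of tree edges are nested or disjoint exactly as their subtrees are.

**(b)** The intervals of any two chords are nested or disjoint. Indeed, the complement of a thin neighbourhood of the tree in the sphere is a disc, and the chords are disjoint arcs across it.

Build an acyclic network on the nodes $0,\dots,L$. Write $D(i,j)$ for the sum, over paths from $i$ to $j$, of the product of their arc weights, with $D(i,i)=1$. There are three types of arc.

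| Type | Arc | Weight |
|---|---|---|
| *step* $\tau$, belonging to edge $e$ | $\tau-1\to\tau$ | $1$ for a tree edge, $t_e$ for a chord |
| *jump*, for a tree edge $e$ | $\alpha_e-1\to\beta_e$ | $t_e\prod_{z\in F_e}\lambda_z$ |
| *bypass*, for a chord $e$ | $\alpha_e-1\to\beta_e$ | $(1-t_e^2)\,D(\alpha_e,\beta_e-1)$ |

The weight of a bypass involves only shorter bypasses, so all weights are well defined.

Place the nodes on a line, with the jumps below it and the bypasses above it. By (a) and (b), the network is planar. It has bounded degree, and it keeps both properties if we also join $\alpha_e$ to $\beta_e-1$ above the line for every chord $e$.

**Lemma II.3.** $Z=\prod_x\lambda_x+D(0,L)$.

*Proof:* The product is the weight of the empty object. For every other feasible $u$, the background is uniquely a union of pairwise disjoint subtrees $F_e$.

Call a path *plain* if it has no bypass. By (a), these configurations correspond bijectively to the plain paths from $0$ to $L$: the path takes the jump of each of these subtrees. The jump weights account for all factors of $W(u)$ except those of the chords.

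The path uses a chord step at pixel $x$ exactly when $u(x)=1$. If it uses $a\in\{0,1,2\}$ of the steps of chord $e$, the factor required for that chord is $1,t_e,1$ respectively. In all three cases this equals

$$t_e^{\,a}+(1-t_e^2)\,\mathbf1[a=2].\tag{4}$$

Expand the product of (4) over all chords, as in a random-cluster expansion. Call a chord *marked* when its second term is chosen. A *marked path* is thus a plain path together with a set of chords, each having both its steps on the path. Its weight is that of the plain path, with $t_e^2$ replaced by $1-t_e^2$ for each marked chord. We have shown that $Z-\prod_x\lambda_x$ is the total weight of the marked paths from $0$ to $L$.

It remains to prove that the marked paths from $i$ to $j$ have total weight $D(i,j)$. We use induction on $j-i$. By (b), the outermost marked chords have disjoint intervals, and every other marked chord lies inside one of them. Inside an outermost marked chord $e$ lies an arbitrary marked path from $\alpha_e$ to $\beta_e-1$, chosen independently of the rest. By induction, summing over it gives $(1-t_e^2)D(\alpha_e,\beta_e-1)$ for the segment from $\alpha_e-1$ to $\beta_e$. This is the weight of the bypass. Replacing these segments by their bypasses produces each network path from $i$ to $j$ once, with its correct weight. ∎

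The lemma already gives an $O(n^2)$ algorithm: process the chords by increasing length, with one left-to-right pass for each. If $\psi(e)\ge0$, every weight is non-negative, so these passes involve no cancellation.

#### 2) Computing the weights and derivatives

When all weights are known, nested dissection [15] computes many path sums at once. Appendix B proves the form we need.

**Lemma II.4.** *Consider an acyclic network on $s$ nodes with known weights, together with a set of query pairs. Suppose the arcs and query pairs form a planar graph of bounded degree. Then all queried path sums can be computed in $O(s^{\gamma/2})$ operations. The computation consists of sums, products and unitriangular inverses of matrices with $O(s\log s)$ entries in total.*

Our weights are not known in advance, and their dependencies may form a chain of length $\Theta(n)$. However, a path can use at most one of the bypasses that pass over a given node. The dependence among those bypasses is therefore linear.

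*Proof of Theorem II.2:* We recursively compute the weights of all bypasses within an interval of nodes $[i,j]$. There are none if $j-i\le1$. Otherwise put $\mu=\lfloor(i+j)/2\rfloor$, and first treat $[i,\mu]$ and $[\mu,j]$.

The remaining bypasses satisfy $\alpha_e-1<\mu<\beta_e$, so they are nested by (b). Number them $1,\dots,r$ from the innermost, and put $y_p=D(\alpha_p,\beta_p-1)$. Classifying paths by which of these bypasses they use, if any, gives

$$y_p=c_p+\sum_{l<p}D(\alpha_p,\alpha_l-1)\,(1-t_l^2)\,y_l\,D(\beta_l,\beta_p-1).\tag{5}$$

Here $c_p$ sums the paths that use none of them. One application of Lemma II.4 on $[i,j]$ gives every $c_p$. The two factors $D$ in (5) involve only the left and right halves, whose weights are known.

We solve the triangular system (5) without forming its matrix. Give an index range $[a,b]$ the size

$$s(a,b)=(\alpha_a-\alpha_b)+(\beta_b-\beta_a).$$

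Suppose the contributions of all $l<a$ have been added to $c_a,\dots,c_b$. If $a=b$, then $y_a$ is known. Otherwise choose the largest $d$ with $s(a,d)\le s(a,b)/2$. Then $d<b$ and $s(d+1,b)\le s(a,b)/2$. Proceed as follows.

1. Solve the range $[a,d]$ recursively.
2. Form a network from the two intervals $[\alpha_b,\alpha_a-1]$ and $[\beta_a,\beta_b-1]$. Keep the arcs within each interval. Between the intervals, keep only the bypasses $a,\dots,d$, whose weights are now known.
3. Apply Lemma II.4 to this network, with the queries $(\alpha_p,\beta_p-1)$ for $d<p\le b$. The answer for $p$ is exactly the contribution of $l\in[a,d]$ to (5). Add it to $c_p$.
4. Solve the range $[d+1,b]$ recursively.

The network in step 2 has $s(a,b)$ nodes. Together with its queries, it is a subgraph of the planar graph described above, so Lemma II.4 applies.

The cost of a range of size $s$ satisfies $C(s)\le2C(s/2)+O(s^{\gamma/2})$. Since $\gamma>2$, it is $O(s^{\gamma/2})$. The outer recursion over intervals satisfies the same recurrence. The jump weights take $O(n)$ operations, and once all weights are known, one pass gives $D(0,L)$. By Lemma II.3, $Z$ costs $O(n^{\gamma/2})$ operations. Each recursion has logarithmic depth, so all matrices that occur have $O(n\log^3n)$ entries in total.

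Finally,

$$1-m(x)=\frac{\lambda_x}{Z}\frac{\partial Z}{\partial\lambda_x},\qquad P[u(x)\ne u(y)]=\frac{t_e}{Z}\frac{\partial Z}{\partial t_e}\quad\text{for }e=(x,y).$$

These quantities determine all pixel and edge marginals. Reverse-mode differentiation [16] computes them simultaneously at a constant multiple of the cost of $Z$. The reverse step of a matrix product or inverse uses a constant number of products of matrices of the same size, so the storage bound is also preserved. A second application of reverse mode gives the gradient of the loss. ∎

### C. Tightness of the bound

Call a spanning tree of the lattice $\{-N,\dots,N\}^d$ *radial* if it is rooted at the origin and each parent is closer to the origin in $\ell_1$ distance than its children. Trees of digitised straight rays are examples.

A *differentiable program* is a computation graph in which each gate is a $C^2$ function of at most two earlier values. It may, for example, use exponentials, logarithms and sigmoids.

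**Theorem II.5.** *Fix any radial tree on the 4-connected lattice $\{-N,\dots,N\}^2$. Suppose a differentiable program outputs all the marginals $m(x)$ exactly, for every $\psi$ in some non-empty open set. Then it has $\Omega(N^\omega)=\Omega(n^{\omega/2})$ gates.*

*Proof:* We use two standard facts about complex bilinear maps [17, Chs. 15 and 20]. First, the maps of border rank at most $r$, meaning the limits of maps of rank at most $r$, form an algebraic set. Second, by Bini's theorem, $b\times b$ matrix multiplication has border rank at least $b^\omega$.

*A degenerate model.* Write each edge as $(x,y)$, with $x$ closer to the origin. Introduce variables $w=((a_e),(\ell_x),\varepsilon)$, and give a feasible $u$ the weight

$$\prod_{u(x)=0}\ell_x\ \prod_{e=(x,y)}(a_e\varepsilon)^{|u(x)-u(y)|}\,\varepsilon^{u(y)-u(x)}\ \prod_{x\text{ on the border}}\varepsilon^{u(x)}.\tag{6}$$

For positive $w$ this defines an instance of our model, whose parameters $\psi$ are computed from $w$ by $O(N^2)$ gates. Every $\psi$ arises in this way. The weight (6) is a polynomial, so the marginals extend to rational functions of $w$.

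Set $\varepsilon=0$ and $\ell=1$. The surviving configurations vanish on the border and satisfy $u(x)\ge u(y)$ on every edge. All such configurations are feasible, because the tree is radial. Apart from the empty object, they correspond to closed dual contours that form a staircase in each quadrant. The weight of a contour is the product of $a_e$ over the edges it crosses.

Rotate each quadrant into the position of the first. The contour then enters an $N\times N$ array of faces from the left, moves right or down, and leaves through the bottom. Each possible move, including each axis crossing, has its own freely chosen weight.

*Encoding matrices.* Put $b=\lfloor N/3\rfloor$. In each quadrant take a $b\times b$ array of $3\times3$ blocks, starting at the origin. Give weight $1$ to the moves along the middle rows and middle columns of the blocks, including moves between blocks and across axes. To encode a matrix $M$, add two detours in block $(i,j)$:

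- top-middle → top-right → middle-right, with weights $-1$ and $1$;
- middle-left → bottom-left → bottom-middle, with weights $M_{ij}-1$ and $1$.

Give every other move weight $0$. Passing straight through the block then has total weight $1$. Turning from top to right has total weight $0$, and turning from left to bottom has total weight $M_{ij}$. Hence the transfer matrix of the quadrant is $M$.

In the four quadrants, in order, encode variable matrices $X$ and $Y$, the matrix $C$ with all entries $2$, and the identity. The total weight is

$$Z_0=1+\operatorname{tr}(XYC).$$

Let $(x,y)$ be the edge crossed by the move of weight $C_{ji}-1=1$, and put $\Delta_{ij}=m(x)-m(y)$. This is the normalised weight of the contours using that move, so

$$\Delta_{ij}=\frac1{Z_0}\frac{\partial Z_0}{\partial C_{ji}}=\frac{(XY)_{ij}}{Z_0}.$$

For general $w$, read $X$ and $Y$ from the corresponding variables $a_e$ and define

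$$\Phi_{ij}(w)=\Delta_{ij}\,(XY)_{11}/\Delta_{11}.$$

This rational map is regular at the point $w_0$ given by the construction when all entries of $X$ and $Y$ are $1$. When only $X$ and $Y$ vary from $w_0$, it equals $XY$. Thus its second derivative $\Phi''(w_0)$, restricted to these two sets of directions, is matrix multiplication.

*Counting gates.* Suppose the given program has $s$ gates. Then a program with $s'=s+O(N^2)$ gates computes $\Phi$ on a non-empty open set of real $w$.

We use Strassen's argument on second-order terms (see [17]). For a gate $g(f_1,f_2)$, the second derivative is a linear combination of $f_1''$ and $f_2''$ plus

$$\sum_{i=1}^2f_i'\otimes\Big(\sum_{j=1}^2(\partial_i\partial_jg)\,f_j'\Big).$$

Each gate therefore adds at most two rank-one bilinear forms. So $\Phi''(w)$ has rank at most $2s'$ on the open set.

Since $\Phi''$ is rational, it satisfies the equations for border rank at most $2s'$ wherever it is regular, including at $w_0$. It follows that $2s'\ge b^\omega$. This proves the theorem if $\omega>2$. If $\omega=2$, it suffices to note that the $n$ distinct outputs need $n$ gates. ∎

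The open set may consist entirely of very weakly regularised models. Restricting the regularisation therefore does not make exact inference cheaper.

## III. Multi-region and multi-centre segmentation

Now allow $q$ labels, with arbitrary non-negative tables on pixels and edges, and assume $Z>0$. Say that the model has *at most $c$ transitions*, where $c\ge1$, if every configuration of positive weight changes label at most $c$ times along each ray.

This covers the hierarchical models of [1] whenever $c$ labels are constrained to be star-convex with respect to $F$ and their indicators determine the leaf label. Indeed, each transition switches one of these indicators off permanently. Nested anatomical layers are the basic example.

**Theorem III.1.** *For a planar graph, a forest with $k$ centres and a model with at most $c$ transitions, the partition function, all pixel and edge marginals, and their backward pass can be computed exactly in $(qn)^{O(c\sqrt k)}$ operations.*

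*Proof:* Call a subpath of a ray a *segment*. We use two results.

- For any rooted spanning tree of a connected planar graph, the vertices can be partitioned into segments whose contraction gives a graph of treewidth at most $8$. The partition can be found in polynomial time [18].
- A planar graph with no $g\times g$ grid minor has treewidth $O(g)$ [19]. A tree decomposition within a constant factor of the optimal width can be found in polynomial time [20].

Choose $k-1$ chords that connect the $k$ trees. Let $U$ consist of the centres and the rays to both ends of these chords. Then $U$ is connected in $G$, contains the ancestors of each of its pixels, and can be partitioned into at most $2k$ segments. Call these segments *special*.

Contract $U$ to one vertex. The graph remains planar, and $F$ becomes a spanning tree rooted at that vertex. Apply the first result and remove the new root from its segment. This partitions $V\setminus U$ into segments of $F$.

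In the original graph, contract each of these segments and each special segment. The resulting graph $Q$ is planar, and deleting its special vertices leaves treewidth at most $8$.

A $9j\times9j$ grid minor of $Q$ would contain $j^2$ disjoint $9\times9$ grid minors. Each has treewidth $9$, so each must use a special vertex. Hence $j^2\le2k$, and $Q$ has treewidth $O(\sqrt k)$.

Treat the labelling of each segment as a single variable. It has at most $(qn)^{c+1}$ values with at most $c$ transitions, and the model is pairwise on $Q$. The junction tree algorithm [12] therefore has the stated cost, and reverse mode supplies the derivatives. ∎

A similar square-root dependence on the number of centres occurs in planar facility location [21]. At $k=n$ there is no shape constraint, and the theorem recovers the classical separator bound up to a logarithm in the exponent.

The theorem also allows arbitrary factors on $2\times2$ pixel blocks, such as diagonal regularisation or curvature terms. Place a new vertex in each block, join it to the four pixels, and require its label to record theirs. Attach it to the forest as a leaf. The graph stays planar, and the number of transitions grows by at most one.

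## IV. Volumetric segmentation

**Theorem IV.1.** *Fix $\delta>0$ and any radial trees on the 6-connected lattices $\{-N,\dots,N\}^3$. Computing the binary marginals exactly is #P-hard under polynomial-time Turing reductions. This holds even when all $\lambda_x,t_e$ are rational, $|\psi(x)|\le\delta$ and $0\le\psi(e)\le\delta$.*

*Proof:* Counting independent sets in a 3-regular planar bipartite graph $H$ is #P-hard [22].

The voxels with positive coordinates and $\ell_1$ norm $N$ or $N+1$ induce a triangular patch of the honeycomb lattice. Take a grid drawing of $H$ of polynomial size [23] and magnify it by a constant. For $N$ polynomial in $|H|$, we can then route a subdivision of $H$ as an induced subgraph of the patch, with every edge becoming a path of length at least two.

Fix each voxel outside the subdivision to $1$ if its norm is at most $N$, and to $0$ otherwise. On every lattice edge $(x,y)$, with $x$ closer to the origin, require $u(y)\le u(x)$. These inequalities imply star-convexity, and those involving a fixed voxel hold automatically.

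Consider an edge $ab$ of $H$, with $a$ in the first class. Its path alternates between the two layers. It therefore contains an edge whose inner end comes first when the path is read from $a$ to $b$. Require equality on all other edges of the path. The path now expresses exactly $u(b)\le u(a)$. Thus the solutions correspond bijectively to the independent sets

$$\{a:u(a)=0\}\cup\{b:u(b)=1\}$$

of $H$.

For $0<\varepsilon<1$, represent an inequality by the factor $\varepsilon^{|u(x)-u(y)|+u(y)-u(x)}$ and an equality by $\varepsilon^{|u(x)-u(y)|}$. Represent a fixed value by $\varepsilon^{u(x)}$ or $\varepsilon^{1-u(x)}$. The resulting CRF satisfies the stated bounds whenever $e^{-\delta/7}<\varepsilon<1$.

Each marginal is a rational function of $\varepsilon$ of degree $O(N^3)$. It can be interpolated from $O(N^3)$ exact values in this interval. Its limit as $\varepsilon\to0$ is the corresponding marginal of the uniform distribution on solutions.

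Now fix the remaining voxels one at a time, each to a value of positive conditional probability. Compute these probabilities in the same way. Their product is the reciprocal of the number of solutions. ∎

## V. Discussion

The prior has opposite effects on the two methods of inference. Suitable biases make a tree of rays behave as a single variable. Belief propagation then counts every chord as independent feedback to that variable, which explains the small threshold in Theorem II.1. For exact inference, the same tree collects the biases of each background subtree onto one cut edge. This removes the bias terms that obstruct planar methods.

### A. Limitations

Our costs count arithmetic operations, and we report no implementation or experiments. The rays must lie in the planar graph, so rays that cross other interaction edges are not covered. Theorem III.1 requires all labels to use the same forest, and its exponent is not optimised. Theorem II.1 concerns the binary model with unrestricted biases, and leaves aside the boundary case in which the least eigenvalue of $K$ is zero.

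### B. Future work

The main remaining question is approximate inference for volumes. Theorem IV.1 obstructs exact algorithms, and Theorem II.1 obstructs belief propagation for unrestricted biases, but neither excludes a different approximation scheme. In the plane, Theorem II.5 leaves open a nearly linear algorithm with a small prescribed error.

## VI. Conclusions

Under a star-convexity prior with one centre, belief propagation defines a continuous layer only when the average regularisation vanishes as the image grows. In the plane, the same prior permits exact likelihoods, marginals and gradients at every regularisation strength. The optimal exponent for computing the marginals is that of multiplying two matrices of the size of the image.

## Appendix A: Supplement for Equation (3)

Define a non-negative matrix $\bar B$ on directed chords by

$$(\bar Bc)_{xy}=\sum\theta_{zx'}c_{zx'}.$$

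The sum runs over directed chords $z\to x'$ ending in the tree of $x$, other than $y\to x$.

The powers of $B$ sum the weights of non-backtracking walks in $G$. Between consecutive chords, such a walk follows the unique forest path. Its sequence of chords is therefore a walk for $\bar B$, and every walk for $\bar B$ arises in this way. The forest paths before the first chord and after the last can be chosen in a bounded number of ways. Hence $\sum_jB^j$ converges exactly when $\sum_j\bar B^j$ does, and

$$\rho(B)<1\iff\rho(\bar B)<1.$$

In terms of $\theta$, definition (2) reads

$$(Kv)_i=v_i-\sum_{z\to x}\frac{\theta_{zx}(v_z-\theta_{zx}v_x)}{1-\theta_{zx}^2},$$

where the sum runs over directed chords ending in tree $i$. With the same range of summation, the solutions of $c=\mathbf1+\bar Bc$ and of $Kv=\mathbf1$ correspond through

$$v_i=1+\sum_{z\to x}\theta_{zx}c_{zx},\qquad c_{xy}=\frac{v_x-\theta_{xy}v_y}{1-\theta_{xy}^2}.\tag{7}$$

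Indeed, given the first formula, $c=\mathbf1+\bar Bc$ says that $c_{xy}=v_x-\theta_{xy}c_{yx}$ for every directed chord. This is equivalent to the second formula. Given the second formula, the first is $Kv=\mathbf1$.

We use two standard M-matrix criteria. The non-negative matrix $\bar B$ has spectral radius below $1$ exactly when $c=\mathbf1+\bar Bc$ has a solution $c\ge0$. The symmetric matrix $K$, whose off-diagonal entries are non-positive, is positive definite exactly when $Kv=\mathbf1$ has a solution $v>0$.

By (7), $c\ge0$ implies $v>0$. Conversely, suppose $v>0$ and some entry of $c$ is negative. Among the negative entries, choose $c_{xy}$ with $v_x$ smallest. Since $c=\mathbf1+\bar Bc$, there is a negative entry $c_{zx'}$ with $x'$ in the tree of $x$. Then (7) gives $v_z<\theta_{zx'}v_{x'}<v_x$, a contradiction. This proves the equivalence in (3).

Now suppose $\rho(B)\le1$. Multiply $\theta_e$ by $\kappa\in(0,1)$ on every chord, obtaining $B_\kappa$ and $K_\kappa$. Any $n$ consecutive edges of a non-backtracking walk include a chord, so $B_\kappa^n\le\kappa B^n$ entrywise. Hence $\rho(B_\kappa)<1$ and $K_\kappa\succ0$. Letting $\kappa\uparrow1$ gives $K\succeq0$. ∎

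## Appendix B: Supplement for Lemma II.4

Order the nodes topologically, and treat each non-trivial query as an additional arc of weight zero. The *ports* of a set $A$ of arcs are the nodes incident both to an arc in $A$ and to an arc outside $A$. Denote them by $P_A$.

We first construct a balanced decomposition, following [25]. By repeated use of the planar separator theorem [24], the arcs of any set $A$ can be ordered so that each prefix shares $O(\sqrt{|A|})$ nodes with the rest of $A$.

Assign each port of $A$ to one of its arcs in $A$, and slide a cyclic window of $\lfloor|A|/2\rfloor$ arcs along this order. The number of assigned ports in the window changes by at most two at each move, and its average is $|P_A|/2+O(1)$. Some window therefore splits $A$ into halves $A_1,A_2$ with

$$|P_{A_i}|\le\tfrac12|P_A|+O\big(\sqrt{|A|}\big).$$

Start from the set of all arcs and continue down to single arcs. By induction, each of the at most $2^j$ sets at depth $j$ has $O(\sqrt{s/2^j})$ ports. Since $\gamma>2$,

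$$\sum_A|P_A|^\gamma=O(s^{\gamma/2}),\qquad\sum_A|P_A|^2=O(s\log s).\tag{8}$$

For any set $A$ of arcs, let $M_A$ be the following matrix on $P_A$. Its $(i,j)$ entry sums the non-empty paths from $i$ to $j$ that use only arcs of $A$ and have no port in their interior.

Suppose $A$ is a disjoint union $A_1\cup A_2$. Put $M=M_{A_1}+M_{A_2}$, padded with zeros, and let $P=P_A$ and $S=(P_{A_1}\cup P_{A_2})\setminus P$. Splitting paths at their visits to $S$ gives

$$M_A=M_{PP}+M_{PS}(I-M_{SS})^{-1}M_{SP}.\tag{9}$$

The network is acyclic, so $I-M_{SS}$ is unitriangular. Thus (9) costs $O((|P_{A_1}|+|P_{A_2}|)^\gamma)$ operations.

Apply (9) from the bottom of the decomposition to obtain every $M_A$. Then apply it from the top to obtain the matrices of all complements, using the disjoint union $A_1^c=A^c\cup A_2$.

For a query arc $(i,j)$, the $(i,j)$ entry of the matrix of its complement is the required path sum. If $i$ or $j$ is not a port, that sum is zero. The bounds on operations and storage follow from (8). ∎
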